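# A Hessian based algorithm for overlapping sparse group Lasso problems with $\widetilde O(\sqrt m)$ Newton steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the sparse group Lasso problem with $m$ observations and arbitrarily overlapping groups can be solved to high accuracy in $\widetilde O(\sqrt m)$ Newton steps. The numbers of features and groups, the size of the data and the accuracy enter the bound only through logarithms. No assumption is made on the design matrix or on the pattern of overlaps. Each step reduces to $m\times m$ matrix operations and to diagonally dominant linear systems on the incidence graph of features and groups. In particular, the proximal mapping of the overlapping regularizer can be computed in polylogarithmically many Newton steps, with nearly linear work and polylogarithmic parallel depth. The proof rests on a lifted potential with adaptive weights of total mass $O(m)$, and on an approximate maximum principle for its Hessian that holds on every graph.

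## 1 Introduction

This paper studies the sparse group Lasso (SGLasso) problem

$$\min_{x\in\mathbb R^n}\ \frac12\|Ax-b\|^2+p(x)+\frac\nu2\|x-\tilde x\|^2,\qquad p(x):=\lambda_1\|x\|_1+\sum_{l=1}^g\lambda_{2,l}\|x_{G_l}\|_\alpha. \tag{1}$$

Here $A\in\mathbb R^{m\times n}$, the parameters $\lambda_1,\lambda_{2,l},\nu$ are nonnegative, and $\alpha\in(1,\infty)$ is fixed. The groups $G_l$ are arbitrary nonempty subsets of $\{1,\dots,n\}$, and we put $N:=n+\sum_l|G_l|$. The standard model [5] has $\alpha=2$ and $\nu=0$. The last term is included so that (1) also covers proximal mappings and proximal point steps. In typical applications $m$ is much smaller than $n$.

For disjoint groups, Zhang, Zhang, Sun and Toh [18] developed a semismooth Newton augmented Lagrangian method whose linear systems have order $m$. They named a Hessian based algorithm for overlapping groups as the eventual goal of their work. Their method relies on a closed formula for $\mathrm{Prox}_p$, which is lost under general overlaps, and their analysis does not bound the total number of Newton steps.

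Exact proximal algorithms are known for tree-structured groups [6] and, through network flows, for $\ell_\infty$ group norms [9]. Euclidean norms with general overlaps are usually treated by smoothing, splitting or dual gradient methods [3, 14, 17], whose worst-case bounds are polynomial in the inverse accuracy. Among high accuracy methods, interior point methods take $\widetilde O(\sqrt{n+g})$ Newton steps [12]. Cutting plane methods [16] on the dual take $\widetilde O(m)$ steps, each requiring the solution of a conic program for the overlapping norm.

For linear programs with $m$ equality constraints, Lee and Sidford [7] obtained $\widetilde O(\sqrt m)$ iterations by reweighting the logarithmic barrier. Song and Zhang [15] recently extended their barrier to semidefinite constraints; see also [8] on the difficulty of going beyond linear programming. Such bounds count all variables of the dual problem. The dual of (1) has a splitting variable for each pair $(i,l)$ with $i\in G_l$, so they do not give a bound in terms of $m$.

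Our main result, Theorem 4.2, is that

$$\sqrt m\,(\log\Gamma)^{O(1)}$$

Newton steps suffice for every family of groups, where $\Gamma$ bounds the dimensions, the data, a solution and the inverse accuracy. The total work is $\widetilde O(m^{3/2}(N+\mathrm{nnz}(A))+m^{7/2})$, and the parallel depth is $\widetilde O(\sqrt m)$. To our knowledge, no earlier high accuracy method for general overlaps has a Newton step count that is polylogarithmic in $n$ and $g$, even for computing $\mathrm{Prox}_p$.

The starting observation is that, on the positive orthant and in relative coordinates, the variational form of $p$ has a graph Laplacian as its Hessian. The least squares term couples the variables in only $m$ further directions. We introduce the response of $x$ to these directions as a matrix variable, and construct a potential that keeps this response small using weights of total mass $O(m)$. The Hessian of the potential is a coupled system, to which the classical maximum principle does not apply. The main technical step is to show that a maximum principle nevertheless holds up to logarithmic factors.

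Several ingredients come from earlier work. The variational form of a group norm is standard [2]. Determinant potentials and weights of total mass $O(m)$ go back to [16, 7], and affine lifts of inscribed ellipsoids appear in [19]. Laplacian Hessians that are stable under relative changes underlie the matrix scaling algorithms of [1, 4]. Our maximum principle is proved by Moser's iteration [11], in discrete analogues of the multiplier and form-boundedness norms studied in [10].

Section 2 reformulates (1) and defines the potential. Section 3 analyses its Hessian. Section 4 presents the algorithm, its linear algebra and the complexity theorems, and Section 5 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\odot$ for the entrywise product. For a symmetric bilinear form, $\mathcal H[v]:=\mathcal H[v,v]$. Constants in $O(\cdot)$ depend only on $\alpha$, and $\widetilde O(\cdot)$ hides powers of $\log\Gamma$ (or of $\log U$ below). Operations are counted in real arithmetic, including $\exp$ and $\ln$.

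## 2 Preliminaries

Let $(V,E)$ be a directed graph without loops, let $B\in\mathbb R^{m\times V}$ with $m\ge1$, and let $q_i,a_e\ge0$ and $\beta_i\in\mathbb R$. We consider

$$\text{(Q)}\qquad h_*:=\inf_{x>0}\ h(x),\qquad h(x):=\frac12\|Bx-b\|^2+\sum_{i\in V}\Big(\beta_ix_i+\frac{q_i}2x_i^2\Big)+\sum_{e=(i,j)\in E}\frac{a_e\,x_i^\alpha x_j^{1-\alpha}}{\alpha(\alpha-1)}.$$

Fix an accuracy $\varepsilon\in(0,1]$. The following assumption only sets the scale of the problem.

**Assumption 2.1.** *A given number $U\ge16$ bounds $m$, $|V|$, $|E|$, $1/\varepsilon$ and the absolute values of all data of (Q). There exists $x^\circ\in[1/U,U]^V$ with $h(x^\circ)\le h_*+\varepsilon$.*

The point $x^\circ$ is not given to the algorithm.

**Proposition 2.1.** *Let $\Gamma\ge2$ bound $m$, $N$, $1/\varepsilon$, the absolute values of the data of (1), and $\|x^*\|_\infty$ for some solution $x^*$. Then (1) reduces to an instance of (Q) with $|V|+|E|=O(N)$ and $\mathrm{nnz}(B)=2\,\mathrm{nnz}(A)$ that satisfies Assumption 2.1 with $U=\Gamma^{O(1)}$. Each point of (Q) yields a point of (1) with no larger optimality gap.*

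*Proof.* Use positive variables $x^+,x^-\in\mathbb R^n$ and $\eta\in\mathbb R^g$, and substitute $x=x^+-x^-$. Replace $\|x\|_1$ by $\sum_i(x_i^++x_i^-)$, replace $\|x\|^2$ by $\|x^+\|^2+\|x^-\|^2$, and replace $\|x_{G_l}\|_\alpha$ by

$$\frac{\alpha-1}{\alpha}\,\eta_l+\frac1\alpha\sum_{i\in G_l}\big((x_i^+)^\alpha+(x_i^-)^\alpha\big)\eta_l^{1-\alpha}. \tag{2}$$

Up to an additive constant, the result has the form (Q) with $B=[A,-A,0]$. The minimum of (2) over $\eta_l$ equals $\|(x^+_{G_l},x^-_{G_l})\|_\alpha$ and is attained when $\eta_l$ is this number. Hence every replacement is an upper bound.

Conversely, take $x^\pm=\max\{\pm x^*,0\}+s\mathbf 1$ with $0<s\le1$, and take the minimizing $\eta$. The new objective then exceeds the optimal value of (1) by at most $\Gamma^{O(1)}s$. So the optimal values agree, and $s=\Gamma^{-O(1)}$ provides $x^\circ$. □

From now on Assumption 2.1 is in force. Set

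$$\kappa:=\lceil\ln U\rceil,\qquad \theta:=\frac1{C_0\kappa},\qquad \Lambda:=\frac{64\kappa}{\theta^4},\qquad \omega:=U^{-3},\qquad T:=\frac{m+1}\varepsilon,$$

where $C_0\ge8$ is a sufficiently large constant. We write $f\lesssim g$ for $f\le\kappa^{O(1)}g$.

The lifted variable is $\zeta=(x,X,Z)$, where $X\in\mathbb R^{V\times m}$ has rows $X_i$ and $Z\in\mathbb R^{m\times m}$. Put

$$Y_i:=X_i/x_i,\qquad S:=BX+Z,\qquad \gamma_i:=x_i^{\theta^2}\exp(\theta^{-2}\|Y_i\|^2),\qquad \chi_i:=\exp(\Lambda\|Y_i\|^2).$$

For $0<t\le T$, define the potential $F_t:=tP+\Phi-\ln\det S$, where

$$\begin{aligned}
P(\zeta)&:=h(x)+\frac12\|Z\|^2+\frac12\sum_iq_i\|X_i\|^2+\frac12\sum_{e=(i,j)}a_e\,x_i^\alpha x_j^{1-\alpha}\gamma_j\|Y_i-Y_j\|^2,\\
\Phi(\zeta)&:=\frac\omega2\sum_i\Big(x_i^2\chi_i-\ln(x_i^2-\|X_i\|^2)\Big).
\end{aligned} \tag{3}$$

The numbers $\omega x_i^2\chi_i$ are the adaptive weights. The factors $\gamma_j$ are close to one and serve to make $P$ convex on the convex set

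$$\mathcal R:=\{\zeta:\ U^{-7}\le x_i\le U^7,\ \|X_i\|\le\theta^2x_i\ \text{ for all } i\}.$$

On $\mathcal R$ we have $|\ln\gamma_i|\le\theta$ and $\chi_i\le e^{64\kappa}$. A point is *inner* if $\det S>0$ and, for all $i$, $U^{-6}\le x_i\le U^6$ and $\|Y_i\|\le3\theta^2/4$. A *$t$-center* is a stationary point of $F_t$ in $\mathcal R$ with $\det S>0$.

We use one external result, and only for counting arithmetic operations.

**Lemma 2.1** (Peng and Spielman [13]). *Let $L$ be a weighted graph Laplacian plus a positive diagonal matrix, with $s$ nonzero entries and condition number $k$. A randomized algorithm solves a system in $L$ to relative error $\varepsilon'$ in the $L$-norm, with high probability, using $s\cdot\mathrm{polylog}(sk/\varepsilon')$ work and $\mathrm{polylog}(sk/\varepsilon')$ depth.*

## 3 Hessian of the lifted potential

Fix $t\in(0,T]$ and $\zeta\in\mathcal R$. This section treats the part of the potential that does not involve $B$ or $Z$:

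$$\Psi:=tP+\Phi-\frac t2\|Bx-b\|^2-\frac t2\|Z\|^2.$$

We describe a displacement by $z=(v,W)$, where $v_i=(\delta_i,D_i)\in\mathbb R\times\mathbb R^m$. The point $\zeta+z$ has components

$$x_i(1+\delta_i),\qquad X_i+x_i\widetilde D_i,\qquad Z+W,\qquad\text{where }\ \widetilde D_i:=D_i+\delta_iY_i. \tag{4}$$

These are linear coordinates, and they move $Y_i$ to $Y_i+D_i/(1+\delta_i)$. If $\zeta$ is inner and $\|v\|_\infty:=\max_i\|v_i\|\le1/\Lambda$, then $\zeta+z\in\mathcal R$.

The function $\Psi$ is a sum of edge terms and vertex terms. We write its Hessian at $\zeta$, in the coordinates (4), as $\mathcal H=\sum_e\mathcal H_e+\sum_i\mathcal H_i$.

For a scalar or vector valued function $u$ on $V$ and an edge $e=(i,j)$, let $d_eu:=u_i-u_j$ and $\hat u_e:=\|u_i\|+\|u_j\|$. We drop the subscript $e$ when the edge is fixed. Define

$$c_e:=ta_ex_i^\alpha x_j^{1-\alpha},\qquad w_j^0:=\omega(1+x_j^2\chi_j),\qquad w_j:=w_j^0+tq_jx_j^2+\sum_{e=(i,j)}c_e\|d_eY\|^2,$$

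where the last sum runs over the edges ending at $j$, and

$$\mathcal E(u):=\sum_ec_e\|d_eu\|^2+\sum_iw_i\|u_i\|^2.$$

Let $L$ be the matrix of $\mathcal E$ on scalar functions. It is a Laplacian plus a positive diagonal matrix. Note that $w_i\ge\omega$ and that all $c_e$ and $w_i$ are at most $U^{O(1)}$. Finally, define the model forms

$$\mathcal M_e[v]:=c_e\big(\|d_ev\|^2+|v_j|_e^2\big),\qquad |v_j|_e^2:=\|d_eY\|^2\big(\tfrac12\theta^2\delta_j^2+\theta^{-2}\|D_j\|^2\big).$$

Since $\|d_eY\|\le2\theta^2$, we have $|v_j|_e\le2\theta\|v_j\|$.

**Lemma 3.1.** *The following hold, with a constant $C_1$ independent of $C_0$.*

(a) $|\mathcal H_e[v,u]-\mathcal M_e[v,u]|\le C_1\theta\,\mathcal M_e[v]^{1/2}\mathcal M_e[u]^{1/2}$.

(b) $\frac12(w_i^0+tq_ix_i^2)\|v_i\|^2\le\mathcal H_i[v]\lesssim(w_i^0+tq_ix_i^2)\|v_i\|^2$.

(c) *$\mathcal E(v)\lesssim\mathcal H[v]\lesssim\mathcal E(v)$, and $tP+\frac\omega2\sum_ix_i^2\chi_i$ is convex on $\mathcal R$.*

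(d) *$\mathrm{Diag}(x)\nabla_X\Psi=HY$ for a symmetric matrix $H$ with $\frac12L\preceq H\preceq\kappa^{O(1)}L$.*

*Proof.* Primes denote derivatives along $s\mapsto\zeta+sz$ at $s=0$. Thus $(\ln x_i)'=\delta_i$, $(\ln x_i)''=-\delta_i^2$, $Y_i'=D_i$ and $Y_i''=-2\delta_iD_i$.

(a) The edge term is $c_e/(\alpha(\alpha-1))+\frac12c_e\gamma_j\|dY\|^2$. Its first summand has second derivative $c_e(d\delta)^2$. For the other summand, assume $c_e>0$ and put

$$\ell:=\ln(c_e\gamma_j),\qquad \xi:=\alpha\,d\delta+\theta^2\delta_j+2\theta^{-2}\langle Y_j,D_j\rangle.$$

Direct differentiation gives

$$\ell'=\delta_j+\xi,\qquad \ell''+\ell'^2=\xi^2-\alpha(d\delta)^2+\theta^2\delta_j^2+2\theta^{-2}\|D_j\|^2,\qquad (dY)''=-2\delta_j\,dD-2(d\delta)D_i.$$

The two terms containing $\delta_j\langle dY,dD\rangle$ cancel. The second derivative of the summand is therefore $c_e\gamma_j$ times

$$\|dD\|^2+|v_j|_e^2+\tfrac12\|dY\|^2\big(\xi^2-\alpha(d\delta)^2\big)+2\xi\langle dY,dD\rangle-2(d\delta)\langle dY,D_i\rangle. \tag{5}$$

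Let $\varkappa^2:=\|dv\|^2+|v_j|_e^2$. Using $\|Y_j\|\le\theta^2$ and $\|dY\|\le2\theta^2$, we obtain

$$\|dY\|\,|\xi|\le(2\alpha\theta^2+\sqrt2\,\theta+2\theta)\varkappa,\qquad \|dY\|\,\|D_i\|\le(\theta+2\theta^2)\varkappa.$$

So the last three terms of (5) are $O(\theta)\varkappa^2$. Since $\gamma_j=1+O(\theta)$, this proves (a) for $u=v$. The general case follows by polarization.

(b) Put $s_i:=\Lambda\langle Y_i,D_i\rangle$. The nonlinear vertex terms satisfy

$$\begin{aligned}
(x_i^2\chi_i)''&=x_i^2\chi_i\big(\delta_i^2+(\delta_i+2s_i)^2+2\Lambda\|D_i\|^2\big),\\
\big(-\tfrac12\ln(x_i^2-\|X_i\|^2)\big)''&=\delta_i^2+\frac{\|D_i\|^2-2\delta_i\langle Y_i,D_i\rangle}{1-\|Y_i\|^2}+\frac{2\langle Y_i,D_i\rangle^2}{(1-\|Y_i\|^2)^2},\\
\tfrac12(x_i^2+\|X_i\|^2)''&=x_i^2\big(\delta_i^2+\|\widetilde D_i\|^2\big).
\end{aligned}$$

Together with $\|Y_i\|\le\theta^2$, these give (b).

(c) For $C_1\theta\le1/2$, the comparison follows from (a) and (b). Each term computed above has a nonnegative second derivative at every point of $\mathcal R$, which gives convexity.

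(d) Differentiate in $Y$ with $x$ fixed. Then $H$ is the Laplacian with edge weights $c_e\gamma_j$, plus the diagonal matrix with entries

$$\theta^{-2}\gamma_j\sum_{e=(i,j)}c_e\|d_eY\|^2+tq_jx_j^2+\omega\Lambda x_j^2\chi_j+\frac{\omega}{1-\|Y_j\|^2}.\qquad\square$$

A bound on $\mathcal E(v)$ gives no useful bound on $\|v\|_\infty$, because most weights are tiny. We therefore introduce further norms. In what follows $\varphi$ is always a scalar function on $V$. For $\sigma:E\to[0,\infty)$, a vector valued function $v$, and a linear functional $r$, define

$$\|\sigma\|_E^2:=\sup_{\mathcal E(\varphi)\le1}\sum_ec_e\sigma_e^2\hat\varphi_e^2,\qquad \|v\|_\sharp:=\|v\|_\infty+\big\|(\|d_ev\|)_e\big\|_E,\qquad \|r\|_\flat:=\sup_{\mathcal E(\varphi)\le1,\ \mathcal E(u)\le1}r(\varphi u).$$

For vector valued $u$ we have $\mathcal E(\|u\|)\le\mathcal E(u)$, where $\|u\|$ is the pointwise norm. This and the product rule give

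$$\sum_ec_e\sigma_e^2\hat u_e^2\le\|\sigma\|_E^2\,\mathcal E(u),\qquad \|d(\varphi u)\|\le\hat\varphi\|du\|+\hat u|d\varphi|. \tag{6}$$

In particular, $\mathcal E(\varphi v)\le8\|v\|_\sharp^2\,\mathcal E(\varphi)$. The inequality $\hat\varphi_e\le2|\varphi_j|+|d_e\varphi|$ and the definition of $w_j$ then yield

$$\|Y\|_\sharp=O(1),\qquad \mathcal E(\widetilde D)=O(\mathcal E(v)). \tag{7}$$

The main result of this section is the following maximum principle.

**Theorem 3.1.** *If $r=\mathcal H[v,\cdot]$, then $\|v\|_\sharp\lesssim\|r\|_\flat$.*

*Proof.* *Step 1: testing with powers of $v$.* For an integer $0\le k\le\kappa$, let $v_i^{(k)}:=\|v_i\|^kv_i$, $\mu_e:=\max\{\|v_i\|,\|v_j\|\}$ and

$$I_k:=\sum_ec_e\mu_e^k\|d_ev\|^2+\sum_iw_i\|v_i\|^{k+2}.$$

On an edge $e=(i,j)$,

$$\langle dv,dv^{(k)}\rangle=\tfrac12(\|v_i\|^k+\|v_j\|^k)\|dv\|^2+\tfrac12(\|v_i\|^k-\|v_j\|^k)(\|v_i\|^2-\|v_j\|^2)\ge\tfrac12\mu^k\|dv\|^2.$$

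We also have

$$\mu^k|v_j|_e^2\le3\|v_j\|^k|v_j|_e^2+\mu^k\|dv\|^2.$$

Indeed, if $\|v_j\|\ge k\mu/(k+1)$, then $\mu^k\le3\|v_j\|^k$. Otherwise $\|dv\|\ge\mu/(k+1)\ge2\theta\mu\ge|v_j|_e$.

The two displays give $\mathcal M_e[v,v^{(k)}]\ge\frac14\mu^k\mathcal M_e[v]$. The mean value inequality gives $\mathcal M_e[v^{(k)}]\le(k+1)^2\mu^{2k}\mathcal M_e[v]$. Choose $C_0$ so that $C_1\theta(\kappa+1)\le1/8$. Then Lemma 3.1(a) implies

$$\mathcal H_e[v,v^{(k)}]\ge\tfrac18\mu^k\mathcal M_e[v].$$

At a vertex, $\mathcal H_i[v,v^{(k)}]=\|v_i\|^k\mathcal H_i[v]$. Summing and using Lemma 3.1(b), we obtain

$$I_k\lesssim r(v^{(k)}),\qquad 0\le k\le\kappa. \tag{8}$$

*Step 2: the uniform bound.* For $k\ge1$ write $v^{(k)}=\|u\|u$, where $u_i:=\|v_i\|^{(k-1)/2}v_i$. Then $\mathcal E(\|u\|)\le\mathcal E(u)\le k^2I_{k-1}$, so (8) gives $I_k\lesssim\|r\|_\flat I_{k-1}$. For $k=0$, writing $v=\mathbf 1\cdot v$ gives $I_0\lesssim\|r\|_\flat^2\sum_iw_i$. Therefore

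$$\omega\|v\|_\infty^{\kappa+2}\le I_\kappa\le\big(\kappa^{O(1)}\|r\|_\flat\big)^{\kappa+2}\sum_iw_i.$$

Since $\sum_iw_i/\omega\le e^{O(\kappa)}$, taking roots yields $\bar v:=\|v\|_\infty\lesssim\|r\|_\flat$.

*Step 3: the differences.* Let $\mathcal E(\varphi)\le1$ and $\Xi:=\sum_ec_e\|d_ev\|^2\hat\varphi_e^2$. On an edge put $\bar\varphi:=((\varphi_i^2+\varphi_j^2)/2)^{1/2}$. At both endpoints, $\varphi^2v$ differs from $\bar\varphi^2v$ by at most $\bar v\bar\varphi|d\varphi|$. Since $\frac12\mathcal M_e\preceq\mathcal H_e\preceq2\mathcal M_e$, the Cauchy–Schwarz inequality gives

$$\mathcal H_e[v,\varphi^2v]\ge\tfrac12\bar\varphi^2\mathcal H_e[v]-5c_e\bar v^2|d\varphi|^2\ge\tfrac1{16}c_e\hat\varphi^2\|dv\|^2-5c_e\bar v^2|d\varphi|^2.$$

The vertex terms $\mathcal H_i[v,\varphi^2v]$ are nonnegative, and (6) gives $\mathcal E(\varphi v)\le2\Xi+8\bar v^2$. Hence

$$\Xi\le16\,r(\varphi\cdot\varphi v)+80\bar v^2\le16\|r\|_\flat(2\Xi+8\bar v^2)^{1/2}+80\bar v^2.$$

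Thus $\Xi=O(\|r\|_\flat^2+\bar v^2)$, and Step 2 completes the proof. □

The Hessian also varies slowly in these norms.

**Lemma 3.2.** *Let $\zeta$ be inner and $\|v\|_\sharp\le1/\Lambda$. Let $\mathcal H^v$ be the Hessian of $\Psi$ at $\zeta+(v,0)$, in the coordinates (4) attached to $\zeta$. For any $v'$, the functional $r:=(\mathcal H^v-\mathcal H)[v',\cdot]$ satisfies*

$$\|r\|_\flat\lesssim\|v\|_\sharp\|v'\|_\sharp,\qquad |r(u)|\lesssim\|v\|_\sharp\,\mathcal E(v')^{1/2}\mathcal E(u)^{1/2}.$$

*Proof.* We integrate the third derivative of $\Psi$ along the segment from $0$ to $v$. On this segment $\chi_i$ changes by a bounded factor. So the third derivative of a vertex term, applied to $(v,v',u)$, is $\lesssim w_i\|v_i\|\|v_i'\|\|u_i\|$. Both bounds follow for the vertex terms.

Put $\pi(\delta,D):=D/(1+\delta)$ and $\vartheta(s):=((1+s)^\alpha-1-\alpha s)/(\alpha(\alpha-1))$. Up to an affine function of $v$, an edge term equals $c_e\Theta(v_j,dv,dY)$, where

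$$\Theta=(1+\delta_j)\,\vartheta\Big(\frac{d\delta}{1+\delta_j}\Big)+\frac12(1+\delta_i)^\alpha(1+\delta_j)^{1-\alpha}\gamma_j(v_j)\,\|dY+\pi(v_i)-\pi(v_j)\|^2.$$

Here $v_i=v_j+dv$, and $\gamma_j(v_j)$ is the value of $\gamma_j$ at the displaced point.

Regard the three arguments of $\Theta$ as independent variables of norms at most $1/\Lambda$, $2/\Lambda$ and $1$. The derivatives of $\Theta$ up to order five have multilinear norms $\lesssim1$. This bound does not involve $m$, since $\Theta$ is built from inner products and scalar functions. Moreover, for every $v_j$, the function $\Theta$ and its gradient vanish when the last two arguments are zero.

Let $\sigma_e:=\|d_ev\|+\|d_eY\|$. By Taylor's theorem, a third derivative with $k$ differentiations in the second argument and $3-k$ in the first is $\lesssim\sigma_e^{\max\{2-k,0\}}$ on the segment. With $[u]_e:=\|d_eu\|+\sigma_e\hat u_e$, the contribution of the edges to $|r(u)|$ is therefore

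$$\lesssim\sum_ec_e\big([v][v']\,\hat u+[v]\,\hat v'\,[u]+\hat v\,[v'][u]\big). \tag{9}$$

By (7), $\|\sigma\|_E=O(1)$. Hence (6) gives, for every $u$,

$$\|[u]\|_E=O(\|u\|_\sharp),\qquad \sum_ec_e[u]_e^2=O(\mathcal E(u)),\qquad [\varphi u]\le\hat\varphi[u]+\hat u[\varphi].$$

Apply Cauchy–Schwarz to the products $([v]\hat u)[v']$, $([v]\hat v')[u]$ and $[v'][u]$ in (9), using $\hat v\le2\|v\|_\infty$ in the last term. This proves the second bound.

For the first bound, replace $u$ by $\varphi u$. The first summand in (9) is at most $([v]\hat\varphi)([v']\hat u)$. The second is at most $2\|v'\|_\infty\big(([v]\hat\varphi)[u]+([v]\hat u)[\varphi]\big)$, and the third is symmetric to it. Cauchy–Schwarz and (6) finish the proof. □

## 4 A path-following Newton method

The potential $F_t$ is invariant under $(X,Z)\mapsto(XO,ZO)$ for rotations $O$. The algorithm removes this freedom by a quadratic penalty. The constants $C_2,C_3,C_4$ are sufficiently large integers depending only on $\alpha$, chosen in this order.

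---

**Algorithm 1:** A path-following Newton method for (Q)

Set $t=t_0:=U^{-C_2}$, $\tau:=\kappa^{-C_3}/\sqrt m$ and $\zeta:=(\mathbf 1,0,t_0^{-1/2}I)$. Repeat the following steps while $t<T$, and then return $x$.

**Step 1.** Replace $t$ by $\min\{T,(1+\tau)t\}$.

**Step 2.** With $S$ taken at the current point $\zeta$, define

$$\widetilde F(\zeta'):=F_t(\zeta')+\tfrac14\|M-M^T\|^2,\qquad M:=S^{-1}(BX'+Z').$$

Starting from $\zeta^0:=\zeta$, take $C_4\kappa$ Newton steps with the Hessian fixed at $\zeta$:

$$\zeta^{k+1}:=\zeta^k-\nabla^2\widetilde F(\zeta)^{-1}\nabla\widetilde F(\zeta^k). \tag{10}$$

**Step 3.** Replace $\zeta$ by the last iterate.

---

### 4.1 Bounds for the centers

**Lemma 4.1.** *For $0<t\le T$, every $t$-center satisfies*

$$h(x)-h_*\le\frac{2(m+1)}t,\qquad \omega\sum_ix_i^2\chi_i\le8m,\qquad \frac{1}{4U^5}\le x_i\le3U^2,\qquad \|Y_i\|\le\frac{\theta^2}2.$$

*Proof.* Let $\zeta^\circ:=(x^\circ,0,0)\in\mathcal R$ and $\mathcal C:=tP+\frac\omega2\sum_ix_i^2\chi_i$. In the direction $\zeta^\circ-\zeta$, the derivative of $\ln\det S$ is $-m$. The derivative of $-\frac12\ln(x_i^2-\|X_i\|^2)$ is

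$$1-\frac{x_i^\circ}{x_i(1-\|Y_i\|^2)}\le1-\frac{x_i^\circ}{x_i}.$$

Stationarity and the convexity of $\mathcal C$ give

$$\mathcal C(\zeta^\circ)\ge\mathcal C(\zeta)-m+\omega\sum_i(x_i^\circ/x_i-1).$$

Now $P(\zeta)\ge h(x)$, $P(\zeta^\circ)=h(x^\circ)$ and $\frac\omega2\|x^\circ\|^2+\omega|V|\le1$. Consequently,

$$t(h(x)-h_*)+\frac\omega2\sum_ix_i^2\chi_i+\omega\sum_i\frac{x_i^\circ}{x_i}\le t\varepsilon+m+1\le2(m+1).$$

All terms on the left are nonnegative, which proves the first three claims. These imply $\chi_i\le128U^{14}\le e^{16\kappa}$, which is the last claim. □

### 4.2 Convergence of the Newton steps (10)

For a displacement $z=(v,W)$ and a linear functional $r$ of $z$, define

$$\|z\|_{\rm en}^2:=\mathcal E(v)+t\|W\|^2,\qquad \|z\|_{\rm mix}:=\|z\|_{\rm en}+\|v\|_\sharp,\qquad \|r\|_{\rm res}:=\sup_{\|z\|_{\rm en}\le1}r(z)+\|r(\cdot,0)\|_\flat.$$

Put $J:=\mathrm{Diag}(x)B^TS^{-T}$ and $\mathcal Gz:=J^T\widetilde D+S^{-1}W$. At $\zeta'=\zeta+z$ we have $M=I+\mathcal Gz$. The second derivative of $-\ln\det M+\frac14\|M-M^T\|^2$ at $I$ in a direction $R$ is $\|R\|^2$. Hence the Hessian in (10) is the positive definite form

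$$\mathcal N[z]=\mathcal H[v]+t\|B(x\odot\delta)\|^2+t\|W\|^2+\|\mathcal Gz\|^2. \tag{11}$$

**Lemma 4.2.** *Suppose that $\zeta$ is inner and $\|\nabla F_t(\zeta)\|_{\rm res}\le1/2$. Then:*

(a) *$\|\mathcal Gz\|\lesssim\|z\|_{\rm en}$, and the spectral norms of $S^{-1}$ and $tZ$ are at most $3\sqrt t$;*

(b) *$\|\langle R,\mathcal G\,\cdot\rangle\|_{\rm res}\lesssim\|R\|$ for every $R\in\mathbb R^{m\times m}$;*

(c) *$\|\mathcal N^{-1}r\|_{\rm mix}\lesssim\|r\|_{\rm res}$ for every functional $r$.*

*Proof.* By Lemma 3.1(d),

$$r_X:=\mathrm{Diag}(x)\nabla_XF_t=HY-J,\qquad r_Z:=\nabla_ZF_t=tZ-S^{-T}.$$

Define

$$G:=\begin{bmatrix}H^{-1/2}J\\ t^{-1/2}S^{-T}\end{bmatrix},\qquad G':=\begin{bmatrix}H^{-1/2}r_X\\ t^{-1/2}r_Z\end{bmatrix}.$$

The hypothesis and $H\succeq L/2$ give $\|G'\|\le1$. Moreover,

$$I=S^{-1}(BX+Z)=J^TY+S^{-1}Z=G^T(G+G').$$

Thus $\big|\|Gy\|^2-1\big|\le\|Gy\|$ for unit vectors $y$, and

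$$\tfrac12\|y\|\le\|Gy\|\le2\|y\|\qquad\text{for all }y\in\mathbb R^m. \tag{12}$$

Since $\mathcal Gz=G^T[H^{1/2}\widetilde D;\ \sqrt t\,W]$, part (a) follows from (7), (12) and $\|r_Z\|\le\sqrt t$.

Next we claim that, for all scalar $\varphi$ and $\mathbb R^m$-valued $D$,

$$|\langle J,\varphi D\rangle|\lesssim\mathcal E(\varphi)^{1/2}\mathcal E(D)^{1/2}. \tag{13}$$

For $r_X$ in place of $J$, this is part of the hypothesis. For $HY$ in place of $J$, the formula for $H$ gives

$$|\langle HY,\varphi D\rangle|\lesssim\sum_ec_e\|dY\|\big(\hat\varphi\|dD\|+\hat D|d\varphi|\big)+\sum_iw_i|\varphi_i|\|D_i\|,$$

and (6) and (7) apply. This proves (13). As $\langle R,\mathcal G(\varphi v,0)\rangle=\langle J,\varphi\widetilde DR^T\rangle$, part (b) follows from (a), (7) and (13).

For (c), let $z=\mathcal N^{-1}r$ with $\|r\|_{\rm res}\le1$. From $\mathcal N[z]=r(z)$ and Lemma 3.1(c),

$$\|z\|_{\rm en}+\sqrt t\,\|B(x\odot\delta)\|+\|\mathcal Gz\|\lesssim1.$$

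Put $y:=tS^TB(x\odot\delta)$. For every $u=(\delta',D')$, the equation $\mathcal Nz=r$ gives

$$\mathcal H[v,u]=r(u,0)-\langle Jy,\delta'\rangle-\langle\mathcal Gz,\mathcal G(u,0)\rangle. \tag{14}$$

Taking $D'=0$ shows that $|\langle Jy,\delta'\rangle|\lesssim\mathcal E(\delta')^{1/2}$, so $\|H^{-1/2}Jy\|\lesssim1$. Also $t^{-1/2}\|S^{-T}y\|=\sqrt t\,\|B(x\odot\delta)\|\lesssim1$. By (12), $\|y\|\lesssim1$.

Since $\langle Jy,\varphi\delta'\rangle=\langle J,\varphi\delta'y^T\rangle$, estimate (13) and part (b) show that the right side of (14) has $\flat$-norm $\lesssim1$. Theorem 3.1 gives $\|v\|_\sharp\lesssim1$. □

**Proposition 4.1.** *There is a number $\rho=\kappa^{-O(1)}\le1/2$ with the following property. If $\zeta$ is inner and $\|\nabla F_t(\zeta)\|_{\rm res}\le\rho$, then there is a $t$-center $\zeta+z^*$ such that the iterates $\zeta^k=\zeta+z^k$ of (10) satisfy*

$$\|z^k-z^*\|_{\rm mix}\le2^{-k}.$$

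*If each step has an error of at most $\varepsilon'\le\rho$ in this norm, the bound becomes $2^{-k}+2\varepsilon'$.*

*Proof.* Let $\mathcal T(z):=z-\mathcal N^{-1}\nabla\widetilde F(\zeta+z)$. Suppose that $\|v\|_\sharp\le1/\Lambda$ and $\|\mathcal Gz\|\le1/2$. Only $\Psi$ and the determinant term are not quadratic, so

$$\big(\nabla^2\widetilde F(\zeta+z)-\mathcal N\big)z'=(\mathcal H^v-\mathcal H)[v',\cdot]+\langle R,\mathcal G\,\cdot\rangle,\qquad R^T:=M^{-1}(\mathcal Gz')M^{-1}-\mathcal Gz'.$$

Here $\|R\|=O(\|\mathcal Gz\|\|\mathcal Gz'\|)$. By Lemmas 3.2 and 4.2, the derivative of $\mathcal T$ at $z$ has operator norm $\lesssim\|z\|_{\rm mix}$ in the mixed norm.

Hence there is $K=\kappa^{O(1)}\ge1$ such that, on the ball $\|z\|_{\rm mix}\le1/K$, both conditions above hold and $\mathcal T$ is $\frac12$-Lipschitz. Since $\nabla\widetilde F(\zeta)=\nabla F_t(\zeta)$, we may also assume $\|\mathcal T(0)\|_{\rm mix}\le K\|\nabla F_t(\zeta)\|_{\rm res}$. Take $\rho:=1/(4K^2)$. The ball is then invariant, even with the permitted errors. The contraction principle gives a fixed point $z^*$ and the stated estimates.

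The point $\zeta+z^*$ lies in $\mathcal R$, has $\det M>0$, and is stationary for $\widetilde F$. Let $\Omega:=(M-M^T)/2$ at this point, and multiply its $X$ and $Z$ components on the right by $\exp(s\Omega)$. This leaves $F_t$ unchanged, while the derivative of the penalty at $s=0$ is $2\langle\Omega,M\Omega\rangle\ge\|\Omega\|^2$. So $\Omega=0$, the gradient of the penalty vanishes, and $\zeta+z^*$ is a $t$-center. □

### 4.3 Efficient solution of the linear system in (10)

The Newton system has $(m+1)|V|+m^2$ unknowns, but its matrix need not be formed. Under the hypotheses of Lemma 4.2, the form (11) is within a factor $\kappa^{O(1)}$, above and below, of

$$\delta^T(L+tB_x^TB_x)\delta+\mathrm{tr}(D^TLD)+t\|W\|^2,\qquad B_x:=B\,\mathrm{Diag}(x). \tag{15}$$

This follows from Lemmas 3.1(c) and 4.2(a). Richardson iteration preconditioned by (15) therefore reaches any prescribed accuracy $U^{-O(1)}$ in $\kappa^{O(1)}$ iterations.

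The preconditioner is block diagonal. By the Sherman–Morrison–Woodbury formula, inverting it requires $O(m)$ solves with $L$ and the inverse of the $m\times m$ matrix

$$I+tB_xL^{-1}B_x^T.$$

This matrix is the counterpart, for overlapping groups, of the Newton matrix in [18].

By the formulas in Lemma 3.1, each $\mathcal H_e$ and $\mathcal H_i$ can be applied in $O(m)$ operations. A product with $\mathcal N$, or an evaluation of $\nabla\widetilde F$, thus costs $\widetilde O(\mathcal W)$, where

$$\mathcal W:=m\big(|V|+|E|+\mathrm{nnz}(B)\big)+m^3.$$

For $t\in[t_0,T]$, all matrices to be inverted have norm and inverse norm $U^{O(1)}$. For $S$ this is a consequence of Lemma 4.2(a). Accuracy $U^{-O(1)}$ in the auxiliary solves is therefore sufficient. Systems in $L$ are handled by Lemma 2.1, and each $m\times m$ inverse by $O(\kappa)$ Newton–Schulz iterations, which consist of matrix products. Thus one step (10), to accuracy $U^{-O(1)}$, takes $\widetilde O(\mathcal W)$ work and $\widetilde O(1)$ depth.

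### 4.4 Complexity of Algorithm 1

**Theorem 4.1.** *Under Assumption 2.1, Algorithm 1 takes $\sqrt m\,(\log U)^{O(1)}$ Newton steps and returns $x>0$ with $h(x)\le h_*+3\varepsilon$. With high probability, it can be carried out in $\widetilde O(\sqrt m\,\mathcal W)$ work and $\widetilde O(\sqrt m)$ depth.*

*Proof.* We show that the following holds initially and after each pass through the loop:

$$\zeta\text{ is inner},\qquad \omega\sum_ix_i^2\chi_i\le9m,\qquad \|\nabla F_t(\zeta)\|_{\rm res}\le\rho/4. \tag{16}$$

*The initial point.* Here $\nabla_ZF_{t_0}=0$, $\nabla_XF_{t_0}=-\sqrt{t_0}\,B^T$ and $\nabla_xF_{t_0}=t_0\nabla h(\mathbf 1)$. Since $w_i\ge\omega$, the residual norm is at most $U^{O(1)}\sqrt{t_0}$, with an exponent independent of $C_2$. So (16) holds for large $C_2$.

*Increasing $t$.* Assume (16), and let $t'=(1+s)t$ with $0\le s\le\tau$. Then

$$\nabla F_{t'}=(1+s)\nabla F_t-s\nabla\Phi+s\nabla\ln\det S.$$

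From (3), $|\nabla\Phi(\zeta)z|\lesssim\sum_iw_i^0\|v_i\|$. Since $w_i^0\le w_i$ and $\sum_iw_i^0\le10m$, this gives $\|\nabla\Phi\|_{\rm res}\lesssim\sqrt m$. Lemma 4.2(b) with $R=I$ gives $\|\nabla\ln\det S\|_{\rm res}\lesssim\sqrt m$.

Passing from $t$ to $t'$ can only increase $\mathcal E$ and $\|\cdot\|_{\rm en}$, and so can only decrease residual norms. For large $C_3$, the new residual norm is therefore at most

$$\rho/2+\tau\kappa^{O(1)}\sqrt m\le\rho.$$

*Recentering.* Proposition 4.1 now applies. For $t\in[t_0,T]$, the mixed and residual norms at any point of $\mathcal R$ are within factors $U^{O(1)}$ of the Euclidean norms in $(x,X,Z)$. Hence, for any prescribed constant $C$, a large $C_4$ and solves of accuracy $U^{-O(1)}$ bring the last iterate within Euclidean distance $U^{-C}$ of a $t'$-center.

By Lemma 4.1, this center satisfies the first two conditions of (16) with room to spare. By Lemma 4.2(a), the inverse of its matrix $S$ has norm $U^{O(1)}$. So $\nabla F_{t'}$, $h$, $Y_i$ and $x_i^2\chi_i$ are $U^{O(1)}$-Lipschitz on a ball of radius $U^{-O(1)}$ around it. For large $C$, condition (16) is restored, and the value of $h$ differs from that at the center by at most $\varepsilon$.

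The loop runs $O(\tau^{-1}\ln(T/t_0))\lesssim\sqrt m$ times, with $C_4\kappa$ Newton steps each. At $t=T$, Lemma 4.1 bounds the gap at the center by $2\varepsilon$. The work and depth follow from Section 4.3. □

Combining this theorem with Proposition 2.1, at accuracy $\varepsilon/3$, gives the main result.

**Theorem 4.2.** *Consider (1) with an arbitrary matrix $A$ and arbitrary groups. Let $\varepsilon\in(0,1]$, and let a given $\Gamma\ge2$ bound $m$, $N$, $1/\varepsilon$, the absolute values of the data, and $\|x^*\|_\infty$ for some solution $x^*$. Then a deterministic method finds a point with objective value within $\varepsilon$ of the optimum in*

$$\sqrt m\,(\log\Gamma)^{O(1)}$$

*Newton steps. With a randomized solver for the linear systems, it succeeds with high probability using*

$$\widetilde O\big(m^{3/2}(N+\mathrm{nnz}(A))+m^{7/2}\big)\ \text{ work}\qquad\text{and}\qquad \widetilde O(\sqrt m)\ \text{ depth}.$$

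**Remark 4.1.** The bound on $x^*$ is usually explicit. If $\nu=0$ and every coordinate is penalized by some term with coefficient at least $\lambda>0$, then comparison with $x=0$ gives $\|x^*\|_\infty\le\|b\|^2/(2\lambda)$.

**Corollary 4.1.** *For arbitrary groups, $\mathrm{Prox}_p(\tilde x)$ can be computed to Euclidean accuracy $\varepsilon$ in $(\log\Gamma)^{O(1)}$ Newton steps. With high probability this takes $\widetilde O(N)$ work and $\widetilde O(1)$ depth. Here $\Gamma\ge2$ bounds $N$, $1/\varepsilon$, $\|\tilde x\|$ and the regularization parameters.*

*Proof.* Apply Theorem 4.2 with $m=1$, $A=0$, $b=0$, $\nu=1$ and accuracy $\varepsilon^2/2$. The objective is strongly convex with modulus one, and its minimizer has norm at most $\|\tilde x\|$. □

## 5 Conclusion

We have shown that overlaps between groups cost only logarithmic factors in the number of Newton steps. The bound $\widetilde O(\sqrt m)$ has the same dependence on $m$ as the Lee–Sidford bound for linear programming, whose quadratic penalty form is the case $E=\emptyset$ of (Q).

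The result is a worst-case complexity theorem. The power of the logarithm is large and has not been optimized, and the dependence on the accuracy is polylogarithmic rather than logarithmic. No numerical experiments are reported. Whether a long-step version performs as well in practice as the method of [18] does for disjoint groups remains to be studied.
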